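# Global convergence of online backpropagation in deep sigmoidal networks via controllability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a convergence theorem for online backpropagation with a constant learning rate. It holds for logistic networks of any depth, with all weights and biases trained, and it requires no overparameterization. The labels come from a network that fits in the trained architecture, and the inputs from any distribution with a finite fourth moment whose support has an interior point. For the unmodified algorithm we show that, almost surely, every accumulation point in a prescribed ball is a global minimizer or has a redundant neuron. If the weights are projected onto a ball, and an arbitrarily small perturbation is applied near networks with a redundant neuron, then the loss tends to zero almost surely from every initialization. The proof treats training examples as control inputs, and derives the required controllability from the Ax–Schanuel theorem.

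## 1. Introduction

One of the first results of learning theory is the perceptron convergence theorem [16]: if a threshold unit can represent the data with a margin, then its online learning rule finds a representation, whatever the initial weights. Minsky and Papert [14] asked whether a comparable theorem exists for machines with several layers. Backpropagation [17] supplied the learning rule but not the theorem. It is a gradient method on a nonconvex loss, and in the 1988 edition of [14] Minsky and Papert objected that it can be trapped by local minima. Such minima do occur, even when a network of the same architecture generates the labels [18].

The objection concerns the average of the updates. The online algorithm sees one example at a time, and with a constant learning rate it keeps moving until it fits all of them. Whether this motion is enough to leave every bad region is not clear. A step is determined by a single input, so it has far fewer degrees of freedom than there are weights. Its sign is dictated by the label, and it is short when the inputs are bounded. For other objectives, constant-step stochastic gradient descent (SGD) does have absorbing regions that miss the global minimum [19]. We show that, for deep logistic networks in a bounded region of weights, failure is possible only through redundant neurons.

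### 1.1. Related work

The classical analyses of backpropagation use decreasing learning rates and conclude that accumulation points are stationary [3, 12]. Stationarity is also the conclusion of a recent almost sure result for deep linear networks [15]. Global guarantees are available when the width is large compared with the sample size [6], or infinite [5]. At widths comparable to that of the target, the analyses we know concern one hidden layer. For example, [25] proves global convergence when the target is one neuron, [11] studies two neurons, and [9] describes the local minima that attract the averaged dynamics of online SGD.

The closest work is that of Wojtowytsch [24], who proves almost sure convergence of constant-step SGD to a global minimum when the noise vanishes there. We follow his scheme, which combines a local trap at the minimum with repeated chances to enter it. His theorem assumes noise that can jump into the trap in one step. The large deviations analysis in [2] assumes nondegenerate noise. Our task is to establish, for the actual sampling noise of a deep network, a property that replaces these assumptions. Attraction of SGD to networks with redundant neurons is studied in [4] under the name of stochastic collapse.

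Analyzing a Markov chain through a control system is standard [13, Chapter 7]. Examples are regarded as controls in machine teaching [10] and in data ordering attacks [20]. Tabuada and Gharesifard [22], for whom the weights are the controls, use a quadratic differential equation for the activation to make a controllability rank condition polynomial, and then verify it on a connected dense set. We use both techniques. The independence lemmas in our appendix are related to the identifiability results in [7, 21, 23] and to [8].

### 1.2. Contributions

We first show that correctly labeled examples can steer backpropagation from any network without redundant neurons to any neighborhood of a global minimizer (Theorem 4.1 and Corollary 4.4). We deduce that a spurious local minimum without redundant neurons is almost surely not an accumulation point (Theorem 5.1). With a projection and a small symmetry-breaking term, the loss then tends to zero from every initialization. At the exact widths, the weights converge to those of the target up to symmetry (Theorem 5.2). To our knowledge, these are the first global convergence results for SGD on nonlinear networks of arbitrary depth without overparameterization. They are qualitative, and give no bound on the time spent near a local minimum.

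## 2. Control-theoretic view of backpropagation

### 2.1. Networks and their training

Let $\sigma(u)=1/(1+e^{-u})$. A network with $L\ge1$ hidden layers of widths $n_1,\dots,n_L$ is given by:
$$h_0=x\in\mathbb R^d,\qquad u_l=W_lh_{l-1}+b_l,\qquad h_l=\sigma(u_l),\qquad f_\theta(x)=a\cdot h_L+c .$$
We call the entries of $u_l$ *pre-activations* and those of $h_l$, $l\ge 1$, *activations*. The parameter is $\theta=(\vartheta,c)\in\mathbb R^p$, where $\vartheta$ collects everything except the output bias $c$.

Write $G_\theta(x)=\nabla_\theta f_\theta(x)$ and $\delta_l=\partial f_\theta/\partial u_l$. The blocks of $G_\theta$ corresponding to $W_l$, $b_l$, $a$ and $c$ are $\delta_lh_{l-1}^T$, $\delta_l$, $h_L$ and $1$. Since:
$$\sigma'=\sigma-\sigma^2, \tag{2.1}$$
every entry of $G_\theta$ is, for fixed $\theta$, a polynomial in $x$ and the activations.

Given a target $f^*$ and an input distribution $\mu$, the residual is $r_\theta=f_\theta-f^*$ and the loss is $\mathcal L(\theta)=\frac12\mathbb E\,r_\theta(x)^2$. For $\rho\in(0,\infty]$, let $\Theta=\{\theta:|\vartheta|\le\rho\}$. The Euclidean projection $\Pi$ onto $\Theta$ multiplies $\vartheta$ by a positive scalar and leaves $c$ unchanged. We study the recursion:
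$$\theta_{t+1}=\Pi\Big(\theta_t-\eta\,r_{\theta_t}(x_t)\big(G_{\theta_t}(x_t)+\varepsilon(\theta_t)\xi_t\big)\Big),\qquad\theta_0\in\Theta. \tag{2.2}$$
Here $x_t\sim\mu$, the vector $\xi_t$ is uniform in the unit ball of $\mathbb R^p$, all these variables are independent, and $\varepsilon:\Theta\to[0,\frac12]$ is continuous. *Unmodified backpropagation* is the case $\rho=\infty$, $\varepsilon\equiv0$.

### 2.2. Examples as control inputs

Fix an open ball $X$ in the support of $\mu$. Setting $\xi=0$ in (2.2) gives the control system:
$$\theta^+=T_x(\theta):=\Pi\big(\theta-\eta\,r_\theta(x)G_\theta(x)\big),\qquad x\in X. \tag{2.3}$$
Let $\mathcal R(\theta)$ be the closure of the set of states reachable from $\theta$ in finitely many steps of (2.3). By continuity, $\theta'\in\mathcal R(\theta)$ implies $\mathcal R(\theta')\subset\mathcal R(\theta)$.

**Lemma 2.1 (Invariance of the limit set):** *Let $\Omega$ be the set of accumulation points of (2.2). Almost surely, $\Omega$ is invariant under every step (2.2) with $x\in X$ and $|\xi|\le1$. In particular, $\mathcal R(\theta)\subset\Omega$ for all $\theta\in\Omega$.*

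*Proof.* Consider the pairs $(B,B')$ of sets from a countable base of $\Theta$ such that the probability of stepping into $B'$ is bounded away from zero on $B$. By the conditional Borel–Cantelli lemma, almost surely, for all such pairs, infinitely many visits to $B$ imply infinitely many visits to $B'$. Suppose a step sends $\theta\in\Omega$ to $\theta'$. By continuity, each basic neighborhood $B'$ of $\theta'$ forms such a pair with some $B\ni\theta$. Hence $\theta'\in\Omega$. The last claim follows because $\Omega$ is closed. ∎

## 3. Problem formulation

**Definition 3.1 (Irreducible networks):** A network is *separated* if no row of any $W_l$ vanishes and no two rows of any $[W_l\,|\,b_l]$ agree up to sign. It is *irreducible* if, in addition, every hidden neuron has a nonzero outgoing weight. Otherwise it is *reducible*.

Since $\sigma(-u)=1-\sigma(u)$, a neuron can be removed from a reducible network without changing the function it computes. The reducible parameters form a finite union of proper linear subspaces. We make the following assumptions throughout.

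* **(A1)** $d\ge5$, and $n_l\ge3$ for $l=1,\dots,L$.
* **(A2)** The support of $\mu$ has an interior point, and $\mathbb E|x|^4<\infty$.
* **(A3)** The target $f^*$ is nonconstant and equals $f_\theta$ for some $\theta$.

After removing neurons, $f^*$ is computed by an irreducible network with $L$ hidden layers of widths $n_l^*\le n_l$. We call this network the *teacher* and the trained one the *student*. The widths are *exact* if $n_l^*=n_l$ for all $l$. A *solution* is a parameter with $r_\theta\equiv0$. By analyticity and (A2), the solutions are the global minimizers of $\mathcal L$.

**Problem 3.2 (Steering):** Can correctly labeled examples drive (2.3) arbitrarily close to a solution?

**Problem 3.3 (Convergence):** Does $\mathcal L(\theta_t)$ tend to zero with probability one, from every initialization?

## 4. Controllability capabilities of correctly labeled examples

We cannot choose the sign of a step. However, if $r_\theta$ changes sign at $x$, then inputs near $x$ produce short steps along both $G_\theta(x)$ and $-G_\theta(x)$, up to a small error. This leads us to the relatively open set:
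$$\mathcal U=\{\theta\in\Theta: r_\theta\text{ takes both signs on }X\}.$$

**Theorem 4.1 (Controllability):** *For every $\eta>0$ and every irreducible $\theta\in\mathcal U$, the set $\mathcal R(\theta)$ contains $\mathcal U$ and every solution in $\Theta$.*

We need the gradients at the zeros of $r_\theta$ to span $\mathbb R^p$. This fails for realizable linear regression, where they are all orthogonal to the parameter error. For networks, it holds under the following condition.

**Definition 4.2 (Generic parameters):** An irreducible $\theta$ is *generic* if, for every $l$ and all linearly independent $q,q'\in\mathbb Q^{n_l}$, the vectors $W_l^Tq$ and $W_l^Tq'$ are linearly independent over $\mathbb R$ modulo $V$. Here $V=\{0\}$ if $l\ge2$. If $l=1$, then $V$ ranges over the subspaces spanned by two rational combinations of the teacher's first-layer weight vectors.

Genericity and irreducibility depend only on $\vartheta$, and neither is affected by $\Pi$.

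**Proposition 4.3 (Independence on the zero set):** *Let $\theta$ be generic, and let $Z\subset\mathbb R^d$ be a connected analytic hypersurface on which $r_\theta$ vanishes. Then the coordinates of $x$ and the student's activations, restricted to $Z$, are algebraically independent over $\mathbb C$. Consequently, $\{G_\theta(x):x\in Z\}$ spans $\mathbb R^p$.*

*Proof.* All functions are restricted to $Z$. We use the field $F(U)$, the dimension $\dim U$ and the defect $e(U)$ defined in the appendix. Let $U_0$ be the set of the teacher's pre-activations. Let $U_l$ consist of $U_0$ and the student's pre-activations in layers $1,\dots,l$. Put $F_l=F(U_l)$, $e_l=e(U_l)$, and:
$$s_l=n_l-(\dim U_l-\dim U_{l-1}),\qquad \kappa_l=n_l-\operatorname{trdeg}(F_l/F_{l-1}).$$
Thus $s_l$ is the dimension of the space of *relations in layer $l$*, meaning the $q\in\mathbb Q^{n_l}$ with $q\cdot u_l\in\operatorname{span}_{\mathbb Q}U_{l-1}+\mathbb R$. By the definitions and Lemma 7.1:
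$$e_l=e_{l-1}-s_l+\kappa_l,\qquad 0\le e_0\le\dots\le e_L\le1. \tag{4.1}$$

**Claim 1:** $s_l\le e_{l-1}$ for $l=1,\dots,L$.

A relation $q$ in the first layer places $(W_1^Tq-v)\cdot x$ in the field $\mathbb C(e^u:u\in U_0)$, where $v$ is a rational combination of the teacher's first-layer weight vectors. This field has transcendence degree at most $\dim U_0$. By genericity, a nonzero relation gives a nonzero linear form in $x$, and two independent relations give independent forms. Hence $e_0\ge\min(s_1,2)$. Since $e_0\le1$, we get $s_1\le e_0$.

Suppose now that $s_l\le e_{l-1}$, with $l<L$. As $U_l\subset F_{l-1}$, a relation $q$ in layer $l+1$ places $(W_{l+1}^Tq)\cdot h_l$ in $F_{l-1}$. Genericity gives $\kappa_l\ge\min(s_{l+1},2)$. By (4.1) we have $1\ge e_l\ge\kappa_l$, and so $s_{l+1}\le e_l$.

**Claim 2:** $e_0=0$, and the student's activations other than $h_{L,1}$ are algebraically independent over $F_0$.

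On $Z$ we have:
$$a\cdot h_L=f^*-c\in F_0, \tag{4.2}$$
and all entries of $a$ are nonzero. Hence $\kappa_L\ge1$. Claim 1 and (4.1) force $\kappa_L=1$ and $e_{L-1}=s_L$. It follows that $h_{L,2},\dots,h_{L,n_L}$ are independent variables over $F_{L-1}$, and $h_{L,1}$ is an affine polynomial involving all of them. Since $n_L\ge3$, the $2n_L$ polynomials $h_{L,j}$ and $1-h_{L,j}$ are irreducible and pairwise nonproportional.

If $s_L>0$, we can clear denominators in a relation and exponentiate, to obtain:
$$\prod_j\Big(\frac{h_{L,j}}{1-h_{L,j}}\Big)^{q_j}\in F_{L-1}$$
for some nonzero $q\in\mathbb Z^{n_L}$. This contradicts unique factorization. Therefore $e_{L-1}=s_L=0$. Claim 1 and (4.1) now give $e_0=0$ and $s_l=\kappa_l=0$ for $l<L$, which proves the claim.

**Claim 3:** $f^*$ is not constant on $Z$.

Let $A_k$ be the $\mathbb C$-algebra of functions on $\mathbb R^d$ generated by $x$ and the teacher's activations in layers up to $k$. We show by induction that restriction to $Z$ is injective on $A_k$. Since $e_0=0$, every subset of $U_0$ has defect zero on $Z$. The empty subset gives the case $k=0$.

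The teacher's pre-activations in layers up to $k$ belong to $A_{k-1}$. By the induction hypothesis, they have the same dimension on $Z$ as on $\mathbb R^d$. Their defect vanishes on both, so $A_k$ and its restriction have the same transcendence degree. A surjection between finitely generated domains of equal transcendence degree is injective, which completes the induction. The claim follows because $f^*\in A_L$ is nonconstant.

Since $e_0=0$, the coordinates of $x$ are algebraically independent over $\mathbb C(e^u:u\in U_0)$, and this field contains $f^*$. By Claims 2 and 3, the family formed by $x$, $f^*$ and the student's activations other than $h_{L,1}$ is algebraically independent. By (4.2), we may exchange $f^*$ for $h_{L,1}$. This is the first assertion.

Finally, suppose $\nu\cdot G_\theta$ vanishes on $Z$. By (2.1) it is a polynomial in $x$ and the activations. It must be the zero polynomial, so it vanishes on $\mathbb R^d$. Lemma 7.3 gives $\nu=0$. ∎

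*Proof of Theorem 4.1.* We proceed in five steps.

**Step 1: A generic point can be reached by two arbitrarily short steps.** The inputs $x\in X$ with $|r_\theta(x)|$ small form a nonempty open set. They keep the state irreducible and in $\mathcal U$. We may ignore $\Pi$ when testing genericity.

Fix $l,q,q',V$ as in Definition 4.2. Let $P$ be the orthogonal projection onto $V^\perp$, and put $v=PW_l^Tq$ and $v'=PW_l^Tq'$. A step replaces $v$ and $v\wedge v'$ by:
$$v-\eta r_\theta\,(q\cdot\delta_l)Ph_{l-1},\qquad v\wedge v'-\eta r_\theta\,Ph_{l-1}\wedge\big((q\cdot\delta_l)v'-(q'\cdot\delta_l)v\big).$$
Both expressions are analytic in $x$, and both retain their old values at the zeros of $r_\theta$. The functions $\delta_{l,i}h_{l-1,j}$ are linearly independent by Lemma 7.3, so the first expression is never identically zero.

If $v\neq0$, then $q_iv'-q_i'v\ne0$ for some $i$. Since $\dim V^\perp\ge2$, the coefficient $Pe_j\wedge(q_iv'-q_i'v)$ of $\delta_{l,i}h_{l-1,j}$ is nonzero for some standard basis vector $e_j$. In this case the second expression is not identically zero either.

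There are countably many conditions. Almost every first input therefore makes all the vectors $v$ nonzero, and almost every second input then makes the state generic.

**Step 2: For $\theta\in\mathcal U$, the residual changes sign across a hypersurface.** Join a point of $X$ where $r_\theta>0$ to one where $r_\theta<0$, and let $\partial$ be the derivative in the direction of this segment. Every nearby parallel segment contains a zero of odd order. For some odd $k$, the zeros of order $k$ thus have positive $(d-1)$-dimensional measure. They lie in the analytic hypersurface $\{\partial^{k-1}r_\theta=0,\ \partial^kr_\theta\neq0\}$, and have positive measure in some connected piece $Z\subset X$ of it. By analyticity, every point of $Z$ is a zero of order $k$ in this direction.

If $\theta$ is generic and $|\vartheta|=\rho$, Proposition 4.3 gives $x\in Z$ with $G_\theta(x)\cdot(\vartheta,0)\ne0$. An input near $x$, on the appropriate side of $Z$, makes a short step into the interior of $\Theta$. Repeating Step 1, we reach the set:
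$$\mathcal G=\{\theta\in\mathcal U:\ |\vartheta|<\rho,\ \theta\text{ is generic}\}.$$

**Step 3: The system is locally controllable at each $\theta\in\mathcal G$.** Choose $x_1,\dots,x_p\in Z$ such that the vectors $G_i=G_\theta(x_i)$ form a basis. The zeros have odd order, so there are continuous curves $x_i(s)$ with $x_i(0)=x_i$ and $r_\theta(x_i(s))=s$ for small $s$.

Let $\Phi(\theta',s)$ be the state reached from $\theta'$ with the inputs $x_1(s_1),\dots,x_p(s_p)$. The projection is inactive for $\theta'$ near $\theta$ and $s$ small. When $\theta'=\theta$, the residual $y_i$ at the $i$th step satisfies:
$$y_i=s_i-\eta\sum_{j<i}(G_i\cdot G_j)y_j+o(|s|).$$
This system is triangular with unit diagonal. Hence:
$$\Phi(\theta,s)=\theta-\eta\sum_i y_iG_i+o(|s|)=\theta+Ms+o(|s|),$$
with $M$ invertible. Fix a sufficiently small closed ball about $s=0$. For all $\theta',\theta''$ close enough to $\theta$, the continuous map $s\mapsto s-M^{-1}(\Phi(\theta',s)-\theta'')$ sends this ball into itself. By Brouwer's theorem it has a fixed point, so $\theta''$ is reachable from $\theta'$.

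**Step 4: The part of $\mathcal G$ with given signs of the entries of $a$ is connected.** The $\vartheta$ with these signs and with $|\vartheta|<\rho$ form a convex open set. Its nongeneric points lie in countably many algebraic sets of codimension at least two. Indeed, $\dim V^\perp\ge3$ by (A1), and dependent pairs in $\mathbb R^m$ have codimension $m-1$. The remaining ways of being reducible have codimension at least three. The cone from a point over any of these sets is null, so two generic points can be joined by two segments of generic points.

For generic $\vartheta$, the residual is nonconstant. Otherwise it would vanish identically for some $c$, and Proposition 4.3 would make the coordinates of $x$ algebraically independent on a hyperplane. Hence the values of $c$ with $(\vartheta,c)\in\mathcal U$ form a nonempty open interval, whose endpoints are continuous in $\vartheta$. This proves connectedness. By Step 3, all points in such a part of $\mathcal G$ are reachable from one another.

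**Step 5: The signs can be changed.** Given one of these parts and an index $j$, choose $\vartheta$ with $|\vartheta|<\rho$ and $a_j=0$, with the other signs unchanged and the other irreducibility conditions satisfied. By perturbing another entry of $a$ and adjusting $c$, we obtain a point of $\mathcal U$. It lies in the closure of the given part. A short step from it changes $a_j$ by $-\eta r_\theta(x)h_{L,j}(x)$, which can have either sign. The new state is irreducible, and Step 1 applies to it.

Hence $\mathcal R(\theta)$ contains the closure of $\mathcal G$, which contains $\mathcal U$. If $(\vartheta^*,c^*)\in\Theta$ is a solution, take a generic $\vartheta$ near $\vartheta^*$ with $|\vartheta|<\rho$. The residual of $(\vartheta,c^*)$ is nonconstant and uniformly small on $X$, so a small change of $c^*$ gives a point of $\mathcal G$. Thus the solutions also lie in the closure of $\mathcal G$. ∎

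For small learning rates, the hypothesis on the sign of the residual can be dropped.

**Corollary 4.4 (Reachability without a sign change):** *For every $R>0$ there is $\eta_0>0$ such that, for $0<\eta<\eta_0$, the conclusion of Theorem 4.1 holds for every irreducible $\theta\in\Theta$ with $|\theta|\le R$ that is not a solution.*

*Proof.* We first show that $\mathcal R(\theta)$ meets $\mathcal U$. Suppose it does not.

Consider a step $\Delta$ of (2.3) with residual $r\ne0$ and gradient $G$. The projection inequality gives $|\Delta|^2\le-\eta r\,G\cdot\Delta$. The $c$-component of $\Delta$ is $-\eta r$. Therefore:
$$\eta|r|\le|\Delta|\le\eta|r||G|,\qquad \operatorname{sign}(r)\,G\cdot\Delta\le-|\Delta|. \tag{4.3}$$
Let $B$ bound the residuals on $X$ of all parameters of norm at most $R$. By (4.3) and Taylor's formula, we can choose $\eta_0$ so that, at states of norm at most $R+2B+1$, a step with input $x$ preserves the strict sign of the residual at $x$ and reduces its modulus by at least $|\Delta|/2$. Repeating the input $x$ thus leads, in the limit, to a state whose residual vanishes at $x$. The length of this path is at most twice the modulus of the initial residual at $x$.

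*A state in $\mathcal R(\theta)$ whose residual vanishes at some $x\in X$ is a solution.* Otherwise its residual is, say, nonnegative on $X$ and positive at points $x'$ arbitrarily close to $x$. By (4.3), a step with such an input changes the residual at $x$ by at most $-(1-o(1))|\Delta|<0$ as $x'\to x$. The residual stays positive at a fixed point where it was positive. The new state would then lie in $\mathcal U$.

Repeating one input from $\theta$ therefore gives nonsolutions $\theta^n$ converging to a solution $\theta^\infty$. Write $G=G_{\theta^\infty}$. For large $n$, repeating any $x\in X$ from $\theta^n$ also leads to a solution, along a path whose length tends to zero. The total displacement is:
$$-\alpha_n\big(G(x)+\beta_n(\vartheta^\infty,0)+o(1)\big).$$
Here $\alpha_n\ne0$ is $\eta$ times the sum of the successive residuals, which all have one sign. The bounded scalar $\beta_n$ accounts for the projection. Since the endpoint is a solution, Taylor's formula gives, uniformly in $y\in X$:
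$$r_{\theta^n}(y)/\alpha_n=G(y)\cdot\big(G(x)+\beta_n\nu\big)+o(1), \tag{4.4}$$
where $\nu$ is the orthogonal projection of $(\vartheta^\infty,0)$ onto $\operatorname{span}G(X)$.

This span has dimension at least three. Indeed, choose $k$ with $\partial_kf^*\not\equiv0$. The independent functions $\partial_kf^*$, $x_1\partial_kf^*$ and $x_2\partial_kf^*$ are linear combinations of the first-layer entries of $G$. We can thus pick two inputs whose gradients are independent modulo $\nu$. Along a subsequence, the two right-hand sides of (4.4) converge to linearly independent functions. The two left-hand sides are proportional for each $n$, which is a contradiction.

Since $\mathcal U$ is relatively open, a nonempty open set of finite input sequences takes $\theta$ into $\mathcal U$. To apply Theorem 4.1, it suffices to show that almost every input preserves irreducibility, as we can then perturb the inputs one after another.

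Each irreducibility condition has the form $A\theta\ne0$ for a linear map $A$ onto some $\mathbb R^k$. If a set of inputs of positive measure destroys it, then by analyticity $\eta r_\theta AG_\theta\equiv A\theta\ne0$. For $k\ge2$ this gives a linear relation among the entries of $G_\theta$, contrary to Lemma 7.3. The only conditions with $k=1$ are $a_j\neq0$. For these we get $r_\theta\equiv(a_j/\eta)(1+e^{-u_{L,j}})$. This contradicts Lemma 7.2 for the network formed by placing student and teacher side by side. ∎

## 5. Convergence capabilities of backpropagation

### 5.1. Convergence results

Our first result concerns the algorithm without any modification.

**Theorem 5.1 (Accumulation points of unmodified backpropagation):** *For every $R>0$ there is $\eta_0>0$ such that the following statements hold for unmodified backpropagation, for all $0<\eta<\eta_0$ and all $\theta_0$.*

1. *Almost surely, every accumulation point of norm at most $R$ is a global minimizer or is reducible.*
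2. *If $\theta_0$ is irreducible and $|\theta_0|\le R$, then $\theta_t$ converges to a global minimizer with positive probability.*

Thus only growth of the weights or collapse to a smaller network can keep the loss from tending to zero. Collapse cannot be excluded for all initializations, because two neurons with equal parameters remain equal. Our second result removes both possibilities.

**Theorem 5.2 (Convergence from every initialization):** *For every sufficiently large $\rho<\infty$ there is $\eta_0>0$ with the following property. If $0<\eta<\eta_0$ and $\varepsilon$ is positive at the reducible parameters, then for every $\theta_0\in\Theta$ the recursion (2.2) satisfies:*
$$\mathcal L(\theta_t)\to0\quad\text{almost surely}.$$
*If the widths are exact, then almost surely $\theta_t$ converges geometrically to the teacher, up to permutations and sign changes of neurons.*

The function $\varepsilon$ may be arbitrarily small, and it may vanish outside an arbitrarily thin neighborhood of the reducible parameters. Local minima outside that neighborhood are left through the sampling of examples alone. Geometric convergence means that the error is at most $C\lambda^t$, with $\lambda<1$ and a finite random constant $C$. The thresholds for $\rho$ and $\eta$ depend on the architecture, the teacher and $\mu$.

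### 5.2. Technical proofs

We start with a solution that captures nearby trajectories.

**Lemma 5.3 (A trapping solution):** *There are a solution $\theta^*$ and $\eta_0>0$ with the following property, for all $0<\eta<\eta_0$, all $\rho>|\vartheta^*|$ and all $\varepsilon$. From every point of some neighborhood of $\theta^*$, the recursion (2.2) converges geometrically to a solution with probability at least $1/2$. If the widths are exact, every solution has this property.*

*Proof.* Embed the teacher in the student, giving weight zero to all connections from the extra neurons to the teacher's neurons and to the output. Write $\theta=(\phi,\psi)$, where $\psi$ collects the incoming weights and biases of the extra neurons. We obtain $\phi^*$ such that $(\phi^*,\psi)$ is a solution for every $\psi$. Choose $\psi^*$ so that $\theta^*=(\phi^*,\psi^*)$ is separated. By Lemma 7.3 and (A2), the matrix $H=\mathbb E[\nabla_\phi f\,\nabla_\phi f^T]$ is positive definite at $\theta^*$. Let $\gamma$ be its least eigenvalue.

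Put $D=\phi-\phi^*$. Then $r_\theta(x)=\bar G(x)\cdot D$, where $\bar G$ is the average of $\nabla_\phi f$ over the segment from $(\phi^*,\psi)$ to $\theta$. Near $\theta^*$, all gradients are bounded by $C(1+|x|)$. By dominated convergence, $\mathbb E[\nabla_\phi f\,\bar G^T]\to H$ as $\theta\to\theta^*$. Hence there is a ball in $\Theta$, of radius $\omega$ about $\theta^*$, on which a step without projection satisfies:
$$\mathbb E|D^+|^2\le(1-\eta\gamma+C\eta^2)|D|^2,\qquad \mathbb E|\theta^+-\theta|\le C\eta|D|.$$
For small $\eta$, the first factor is at most some $\lambda^2<1$.

Let $\tau$ be the exit time from this ball for the recursion without projection. Then $\mathbb E[|D_t|;\tau>t]\le\lambda^t|D_0|$, so the expected length of the path up to $\tau$ is $O(|D_0|)$. If $\theta_0$ is close enough to $\theta^*$, Markov's inequality gives $\mathbb P(\tau<\infty)\le1/2$. On $\{\tau=\infty\}$ the projection is never used. On this event, the Borel–Cantelli lemma shows that $|D_t|$ and $|\theta_{t+1}-\theta_t|$ are $O(\lambda^{t/2})$ almost surely.

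For exact widths, Lemma 7.4 shows that there are finitely many solutions and that each can be taken as the teacher. ∎

By Lévy's zero-one law, Lemma 5.3 has the following consequence:
$$\text{almost surely, if }\theta^*\in\Omega\text{, then }\theta_t\text{ converges geometrically to a solution.} \tag{5.1}$$

*Proof of Theorem 5.1.* Take $\eta_0$ small enough for Corollary 4.4 and Lemma 5.3. Work on the event of probability one on which Lemma 2.1 and (5.1) hold. Suppose $\Omega$ contains an irreducible nonsolution $\theta$ with $|\theta|\le R$. Then $\theta^*\in\mathcal R(\theta)\subset\Omega$. By (5.1), the set $\Omega$ consists of a single solution, which is a contradiction.

For the second statement, we may assume that $\theta_0$ is not a solution. Corollary 4.4 gives a finite input sequence that takes $\theta_0$ into the neighborhood of Lemma 5.3. Nearby sequences do the same, and they have positive probability. ∎

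*Proof of Theorem 5.2.* Take $\rho>|\vartheta^*|$. For exact widths, take $\rho$ larger than the norm of every solution. On $\Theta$, the function $|a\cdot h_L-f^*|$ is bounded by a constant $B$. For $\eta\le1/2$, the update of $c$ is a convex combination of $c$ and $f^*-a\cdot h_L$, with weight at least $\eta/2$ on the latter. Hence the trajectory is bounded, and $\Omega$ lies in the ball of radius $R=\rho+B$. Take $\eta_0\le1/2$ small enough for Lemma 5.3 and for Corollary 4.4 with this $R$.

As in the preceding proof, almost surely $\Omega$ contains no irreducible nonsolution. Suppose it contains a reducible nonsolution $\theta$, and choose $x\in X$ with $r_\theta(x)\ne0$. Since $\varepsilon(\theta)>0$, the argument of $\Pi$ in (2.2) fills a ball as $\xi$ varies. Choose an interior point of this ball with irreducible $\vartheta$. For this $\vartheta$, at most one value of $c$ yields a solution after projection. Some step therefore leads to an irreducible nonsolution, which belongs to $\Omega$ by Lemma 2.1. This is a contradiction.

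So $\Omega$ consists of solutions. The trajectory is bounded and $\mathcal L$ is continuous, and thus $\mathcal L(\theta_t)\to0$. For exact widths, (5.1) applies to each of the finitely many solutions, and Lemma 7.4 identifies the limit. ∎

**Remark 5.4 (Targets that cannot be represented):** Section 4 does not use the inequalities $n_l^*\le n_l$. Suppose the teacher is too wide, so that there is no solution. The proof of Theorem 5.2 then shows that, for small $\eta$, almost surely $\Omega$ contains the nonempty relatively open set $\mathcal U$. In this case the iterates do not converge at all.

## 6. Outlook

We have shown that, in deep logistic networks with a realizable target, sampling noise suffices to leave every spurious local minimum that has no redundant neuron. Together with a bound on the weights and a small symmetry-breaking term, this gives a convergence theorem for online backpropagation at every depth. Unlike the perceptron theorem, it comes with no bound on the number of steps, and we expect escape times to be exponential in $1/\eta$. We also have not determined how likely the unmodified algorithm is to collapse or diverge from a random initialization. Vector outputs require a new argument, since the zeros of the residual then need not form a hypersurface.

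## 7. Appendix

We use the following form of the Ax–Schanuel theorem [1, Theorem 3]. *If $y_1,\dots,y_m$ are analytic functions on a connected analytic manifold that are linearly independent over $\mathbb Q$ modulo constants, then:*
$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_m,e^{y_1},\dots,e^{y_m})\ge m+\operatorname{rank}(dy_1,\dots,dy_m),$$
*where the rank is the generic rank.*

Let $Z\subset\mathbb R^d$ be a connected analytic submanifold, and let $U$ be a finite set of real analytic functions on $Z$. We write $\dim U$ for the dimension of the $\mathbb Q$-span of $U$ modulo constants, and define:
$$F(U)=\mathbb C(x_1,\dots,x_d,\ e^u:u\in U),\qquad e(U)=d+\dim U-\operatorname{trdeg}_{\mathbb C}F(U).$$
We call $e(U)$ the *defect* of $U$. Note that $e^u$ and $\sigma(u)$ generate the same field.

**Lemma 7.1 (Bounds on the defect):** *The defect is nonnegative and nondecreasing in $U$. If $U\subset F(U)$, as is the case for the pre-activations of a network, then $e(U)\le d-\dim Z$.*

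*Proof.* Clearly $e(\emptyset)\ge0$. Adding a function $u$ raises the transcendence degree by at most one. If it does not raise $\dim U$, then $e^u$ is algebraic over $F(U)$. This proves the first claim.

For the second, apply the Ax–Schanuel theorem to a basis $y$ chosen from $U$. Then adjoin coordinates $x_i$ that raise the rank of the differentials, until this rank equals $\dim Z$. Each of them also raises the transcendence degree, because the differential of an algebraic element is a combination of the differentials of the generators. Thus $\operatorname{trdeg}F(U)\ge\dim U+\dim Z$. ∎

In the rest of the appendix, $Z=\mathbb R^d$. For a given network, let $E_l$ be the field generated over $\mathbb C$ by $x$ and the activations in layers up to $l$.

**Lemma 7.2 (Independence within a layer):** *In any logistic network, let $v_1,\dots,v_m$ be pre-activations in layer $l$ that are nonconstant and pairwise distinct up to sign. Then the functions:*
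$$1,\quad e^{-v_1},\quad\sigma(v_i),\quad\sigma(v_i)^2\qquad(i=1,\dots,m)$$
*are linearly independent over $E_{l-1}$.*

*Proof.* We use induction on $l$. We first claim that a rational combination of the $v_i$ is constant if it lies, modulo constants, in the $\mathbb Q$-span of the pre-activations of earlier layers. This is trivial for $l=1$. For $l\ge2$, the combination belongs to $E_{l-2}$. It is also an affine combination of activations in layer $l-1$, whose pre-activations can be taken nonconstant and distinct up to sign. The induction hypothesis shows that it is constant.

Let $y_1,\dots,y_k$ be integer combinations of the $v_i$ that form a basis of the group generated by the $v_i$ modulo constants. Write $v_i=q_i\cdot y+\beta_i$ with $q_i\in\mathbb Z^k\setminus\{0\}$ and $\beta_i\in\mathbb R$. All defects vanish by Lemma 7.1. The claim therefore shows that $t_j=e^{y_j}$, $j=1,\dots,k$, are algebraically independent over $E_{l-1}$. The listed functions are rational functions of $t$ with real coefficients, so it suffices to show that these rational functions are linearly independent over $\mathbb C$.

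Substitute $t_j=e^{\omega_jz}$. Choose $\omega\in\mathbb R^k$ so that $\alpha_i=q_i\cdot\omega\neq0$ for all $i$ and the pairs $(\alpha_i,\beta_i)$ are distinct up to sign. Suppose a linear relation involves some $\sigma(v_i)$ or its square, and take such an index with $|\alpha_i|$ largest. The point $z=-\beta_i/\alpha_i+\pi\sqrt{-1}/|\alpha_i|$ is a simple pole of $\sigma(\alpha_iz+\beta_i)$ and a double pole of its square. It is not a pole of any other term in the relation, which is a contradiction. Finally, $1$ and $e^{-\alpha_1z-\beta_1}$ are independent. ∎

By induction on the layers, Lemma 7.2 shows that in a separated network the pre-activations of each layer are nonconstant and pairwise distinct up to sign. Call a neuron *live* if a path of nonzero weights joins it to the output. For irreducible networks with one hidden layer, the next result is due to Fukumizu [8].

**Lemma 7.3 (Independence of the partial derivatives):** *In a separated network, the derivatives of $f_\theta$ with respect to $a$, $c$, and the incoming weights and biases of the live neurons are linearly independent. In particular, the entries of $G_\theta$ are linearly independent when $\theta$ is irreducible.*

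*Proof.* Regard $f_\theta$ as a pre-activation in layer $L+1$, and let a dot denote the derivative along a variation of the listed parameters. For $l\ge2$:
$$\dot u_{l,i}=\dot b_{l,i}+\sum_j\dot W_{l,ij}h_{l-1,j}+\sum_jW_{l,ij}\,\dot u_{l-1,j}\,(h_{l-1,j}-h_{l-1,j}^2),$$
with $\dot u_{l-1,j}\in E_{l-2}$. Suppose $\dot u_{l,i}\equiv0$. By Lemma 7.2, the coefficients of the squares vanish, so $W_{l,ij}\dot u_{l-1,j}\equiv0$ for all $j$. The same lemma then gives $\dot W_{l,ij}=\dot b_{l,i}=0$. For $l=1$ this last conclusion is immediate. Starting from $\dot f_\theta\equiv0$ and descending along nonzero weights, we find that the whole variation vanishes. ∎

The last lemma is an identifiability statement of the kind found in [7, 23]. We include its short proof.

**Lemma 7.4 (Solutions at exact widths):** *If the widths are exact, there are finitely many solutions. They are irreducible, and are obtained from the teacher by permutations and sign changes of neurons.*

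*Proof.* Place a solution and the teacher side by side. Suppose a teacher pre-activation in layer $l+1$ agrees up to sign with one of the student. By Lemma 7.2, the same holds for every teacher neuron in layer $l$ that feeds into it with a nonzero weight. The outputs agree and all teacher neurons are live, so every teacher neuron has a counterpart in the student. The widths are equal, so this correspondence is a bijection in each layer. By Lemma 7.2, the bijections and the signs determine all weights and biases. ∎
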